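# Acclimatization: Dropout Learning at a Sample Cost Independent of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Reaching error $\eta$ with a class of VC dimension $V$ ordinarily takes about $V/\eta$ examples. We show that, under a Poisson topic model with finitely many topics, dropout can remove the factor $1/\eta$. Let $\mathcal H$ be any class, such as a deep network, whose best member has excess error $\eta$ on uncorrupted documents. For every $\gamma>0$, $O(V)$ documents suffice to reach excess error $O(\eta^{1-\gamma})$, however small $\eta$ is. For a finite class, $O(1+\log|\mathcal H|/\log(1/\eta))$ documents suffice, and a matching lower bound identifies the best possible $\gamma$. The main step is a converse to the altitude training phenomenon, which eliminates the bias of dropout.

## 1 Introduction

Dropout [1] trains a classifier on examples from which random features have been deleted. Wager, Fithian, Wang and Liang [2] explained its success in document classification by an *altitude training* effect: a linear rule that does fairly well on fragments does far better on whole documents. Under a Poisson topic model with $d$ words, documents of length $\lambda$ and deletion probability $\delta$, they proved

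$$\operatorname{Err}(\hat h_\delta)-\operatorname{Err}(h^*_\delta)=\widetilde O_P\Big((d/n)^{\frac1{2(1-\delta)}}+\lambda^{-1/2}\Big).\tag{1}$$

Here $\hat h_\delta$ and $h^*_\delta$ minimize the empirical and expected dropout error.

This bound leaves open how much the topic model is worth to a discriminative learner. It covers linear rules with balanced weights. It stops at $\lambda^{-1/2}$, although good classifiers can have error exponentially small in $\lambda$. Most importantly, its benchmark is the best rule for *corrupted* documents, which is assumed to be accurate. For a general class, the rules that work on whole documents may be useless on fragments.

**Main Result.** Let $R(g)$ be the error rate of $g$ minus that of an oracle that sees the topic. Let $R^*=\inf_{h\in\mathcal H}R(h)$, measured on uncorrupted documents. For every class $\mathcal H$ of VC dimension $V$ and every fixed integer $k$, we give a dropout procedure with $\delta\approx1-1/k$ whose output satisfies

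$$R(\hat g_k)=\widetilde O_P\big(R^*+(V/n)^k\big).\tag{2}$$

There is no bias term and no term in $\lambda$. Of the three assumptions in [2], we keep only the one requiring finitely many topics, none rare or ambiguous.

Since heavier dropout now costs so little, we can let $k$ grow while $n$ stays fixed. Suppose that $R^*\le\eta$ and

$$n\ge\mu\Big(1+\min\Big\{V,\ \frac{\log|\mathcal H|}{\log(1/\eta)}\Big\}\Big)\tag{3}$$

for a large constant $\mu$. Then a suitable $k$ gives, with high probability,

$$R(\hat g_k)=O(\log\mu)\cdot\eta^{1-\gamma},\qquad\gamma=\frac{\log\log\mu+O(1)}{\log\mu}.\tag{4}$$

The sample size (3) does not increase as $\eta\to0$. Section 5 shows that no learner improves on this value of $\gamma$, apart from the $O(1)$ term. It also shows that a learner that must output a member of $\mathcal H$ can be stuck at error of order $V/n$.

The idea is that a classifier of whole documents can be made to classify fragments. Splicing together $k$ fragments of relative length $1/k$ from one topic produces a valid document of that topic. We therefore look for ways to sort fragments into labeled groups so that the classifier agrees with every splice within a group. Every such sorting turns out to be nearly correct. We call this step *acclimatization*.

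Our results concern sample size. The procedure uses exhaustive search and is not computationally efficient.

**Other perspectives on dropout and error exponents.** General analyses of dropout, such as [4, 5], give rates that are at best of order $1/n$. Helmbold and Long [6] study its bias. Wager, Fithian and Liang [3] extend thinning to Lévy processes and give conditions under which it preserves the Bayes boundary. This does not control the bias within a restricted class.

The exponent $1/k$ relating tests on $k$ samples to tests on one sample is known from work on computational indistinguishability [7, 8]; see [9, 10] for refinements. That work concerns the computational cost of distinguishing two given distributions, with an overhead polynomial in the inverse of the accuracy. Our reduction uses about $\eta^{-1/k}$ documents, and it is not told their topics.

Exponentially small error is also known for classification from training sequences over a fixed alphabet [11], and for particular nonparametric families [12]. In [12, 13], a classifier of single observations is trained and then applied to a sequence. Exponential rates in $n$ hold under smoothness and margin conditions [14]. We know of no earlier result that competes with an arbitrary class of document classifiers at a sample size independent of the target error.

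## 2 Dropout and Splicing for Topic Models

**The topic model.** A document has a hidden topic $\tau\in\{1,\dots,T\}$. Given $\tau=t$, its label $y\in\{0,1\}$ and its word counts $x_j\sim\operatorname{Poisson}(\lambda^{(t)}_j)$ are all independent. The vocabulary size and the intensities are arbitrary. Let $c_t$ be the more likely label under topic $t$, and put

$$\omega_t=\mathbb P[\tau=t]\,\big(2\,\mathbb P[y=c_t\mid\tau=t]-1\big).$$

**Assumption: discrete topics.** The learner knows a number $\omega\in(0,1/2]$ with $\omega_t\ge\omega$ for all $t$.

Assumption 2 of [2] gives $\omega_t\ge2\alpha p_{\min}$. Some such condition is needed, since a topic of probability below $1/n$ may never be observed. Note that $T\le K:=\lfloor1/\omega\rfloor$. Throughout, $C$ denotes a constant that depends only on $\omega$, is at most polynomial in $1/\omega$, and may change between occurrences.

For a possibly randomized classifier $g$, let $\varepsilon_t(g)=\mathbb P[g(x)\ne c_t\mid\tau=t]$. Its excess error is

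$$R(g):=\mathbb P[g(x)\ne y]-\mathbb P[c_\tau\ne y]=\sum_t\omega_t\,\varepsilon_t(g),$$

and so

$$\omega\max_t\varepsilon_t(g)\le R(g)\le\max_t\varepsilon_t(g).\tag{5}$$

**Pieces, segments and blocks.** Fix integers $k,s\ge1$ and let $m=k(s+1)$. We cut a document into $m$ *pieces* by sending each word occurrence to a uniformly random piece. Given topic $t$, the pieces are independent Poisson vectors with mean $\lambda^{(t)}/m$.

Arrange the pieces in $k$ rows of length $s+1$. The sum of a row is a *segment*. The sum of $k$ independent segments of topic $t$ is distributed as a document of topic $t$, even if they come from different documents.

A *block* is an ordered list of $s$ pieces. Each document supplies $k$ training blocks, namely the first $s$ pieces of each row. The words of a block form a binomial dropout sample with

$$1-\delta=\frac{s}{k(s+1)}.$$

For a classifier $F$ of blocks, $\tilde\varepsilon_t(F)$ denotes the probability that $F$ does not output $c_t$ on a block of topic $t$.

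## 3 Acclimatization: Linking the Two Measures in Both Directions

We first turn a document classifier $h$ into a segment classifier. A *grouping* of a list of segments assigns each segment to one of $K$ groups and gives each group a label. The grouping is *consistent* with $h$ if, for any $k$ distinct members of the same group, $h$ assigns that group's label to their sum.

Let $A$ be the list of segments of $n_0$ training documents. To classify a new segment $z$, append it to $A$. Set $f_{h,A}(z)=1$ if more than half of the consistent groupings give $z$ the label 1, and $f_{h,A}(z)=0$ otherwise. This uses neither the topics nor the labels of the training documents.

**Theorem 1.** *Let $h$ be any classifier with $\max_t\varepsilon_t(h)\le u^k$, and let $1\le n_0\le1/(8eu)$. With probability at least $1/2$ over $A$, for every topic $t$, the rule $f_{h,A}$ fails to output $c_t$ on a fresh segment of topic $t$ with probability at most $20/(\omega^3n_0)$.*

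With the largest allowed $n_0$, document error $u^k$ becomes segment error $O(u)$.

**The idea behind Theorem 1.** There are only about $(en_0)^k$ splices, so $h$ is likely to be correct on every splice within a topic. In that case, no consistent grouping can put $k$ segments of one topic in a wrongly labeled group. Hence only $O(k)$ of the $kn_0+1$ segments are mislabeled, and by symmetry $z$ is rarely one of them. The last step is a leave-one-out argument in the style of [15]. Full proofs of all results are in the appendix.

**From blocks back to documents.** Let $F$ classify blocks, and list the $m$ pieces of a test document. Call a window of $s+1$ consecutive pieces *split* if $F$ gives different labels to its first $s$ and its last $s$ pieces. While a split window exists, delete the leftmost one and close the gap.

At the end, $F$ gives the same label to every $s$ consecutive remaining pieces. The *cancellation vote* $g_F$ outputs this label, or 0 if nothing remains.

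**Proposition 2.** *For every $F$ and every topic $t$,*

$$\varepsilon_t(g_F)\le\big(2e(s+1)\,\tilde\varepsilon_t(F)\big)^k.$$

A majority vote over $k$ blocks can fail when half of them are wrong, whereas the cancellation vote fails only when $k$ disjoint blocks are wrong. The deletion step is the folklore greedy argument for monochromatic matchings in two-colored hypergraphs (see [16] for the general theorem), and it resembles the Boyer–Moore algorithm [17].

## 4 A Generalization Bound without Bias

We now assemble the learner. Given $k$, choose a number

$$D\ge\max\Big\{1,\ \min\Big\{V,\frac{\log|\mathcal H|}{k}\Big\}\Big\},$$

and set $\nu=n/D$, $s=\lceil\log\nu\rceil$ and $r=4050s$. Divide the training set into three samples of $n'=\lfloor n/3\rfloor$ documents each.

**Step 1: splicing.** Form all rules $f=f_{h,A}$, where $h\in\mathcal H$ and $A$ comes from a run of at most $\nu$ consecutive documents of the first sample.

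**Step 2: trimming.** The vote needs a classifier of blocks, and a block is one piece shorter than a segment. Given $f$, define two kinds of tests on a block $(z_1,\dots,z_s)$:

$$\text{padding: }\ \mathbb I\Big\{\frac1r\sum_{l=1}^rf(z_1+\dots+z_s+a_l)\ge\frac{44}{45}\Big\},\qquad\text{probing: }\ \mathbb I\Big\{\sum_{i=1}^sf(w+z_i)>\frac s2\Big\}.$$

Each $a_l$ is the first piece of some document in the second sample, and $w$ is the sum of the first block of such a document. Let $\mathcal F$ consist of all functions

$$\max_{i\le K}\ \min_{j\le K}\ \phi_{ij},\tag{6}$$

where each $\phi_{ij}$ is a constant or one of these tests, and all tests use the same $f$ from Step 1.

**Step 3: dropout training.** Let $\hat F_k\in\mathcal F$ minimize the zero-one loss on the $kn'$ blocks of the third sample, each carrying the label of its document. Output the cancellation vote $\hat g_k=g_{\hat F_k}$.

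**Theorem 3.** *If $\nu\ge C$, then with probability at least $1-e^{-D}$,*

$$\max_t\tilde\varepsilon_t(\hat F_k)\le C\Big((R^*)^{1/k}+\frac{\log^2\nu}{\nu}\Big)\tag{7}$$

*and*

$$R(\hat g_k)\le(C\log\nu)^k\Big(R^*+\Big(\frac{\log^2\nu}{\nu}\Big)^k\Big).\tag{8}$$

Inequality (7) takes the place of the assumption in [2] that some rule is accurate under dropout. For fixed $k$, (8) gives (2). It applies, for example, to ReLU networks with $W$ weights and $L$ layers, for which $V=O(WL\log W)$ [18].

Because $C$ does not depend on $k$, we may optimize the dropout rate.

**Corollary 4.** *Let $R^*\le\eta$ with $\eta\in(0,1)$, and suppose that (3) holds with $\mu\ge C$. Put $\kappa=\log(1/\eta)/\log\mu$. For a choice of $k$ and $D$ determined by $n,\mu,\eta$, with probability at least $1-\mu^{-n/\mu}$,*

$$R(\hat g_k)\le\eta\,(C\log\mu)^{\kappa+1}.\tag{9}$$

Since $(C\log\mu)^\kappa=\eta^{-\log(C\log\mu)/\log\mu}$, this is (4).

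The learner need not know $\eta$. It can use the heaviest dropout for which the validation error on blocks remains near its minimum.

**Proposition 5.** *Suppose that both labels occur among the $c_t$. Let $D=\max\{V,1\}$, and let $\nu=n/D$ be large enough in terms of $\omega$. Using $n$ further documents and no knowledge of $R^*$, one can choose $\hat k$ so that, with probability at least $1-2e^{-D}$,*

$$R(\hat g_{\hat k})\le\big(\nu^{1/3}R^*\big)^{1-\gamma},\qquad\gamma=\frac{3\log(C\log\nu)}{\log\nu}<1.$$

## 5 The Limits of Dropout

The logarithmic factors in (9) come from the cancellation vote. Up to two such factors, every learner must pay them.

**Theorem 6.** *There are universal constants $c>0$ and $\mu_0$ with the following property. Let $\mu\ge\mu_0$, $0<\eta\le1/\mu$, $n\ge2\mu$ and $\kappa=\log(1/\eta)/\log\mu$. There is a class $\mathcal H$ of linear rules with*

$$\log|\mathcal H|\le\frac{n\log(1/\eta)}{2\mu},$$

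*so that (3) holds, for which every learner has*

$$R(\hat g)\ge\eta\,c^\kappa(\log\mu)^{\kappa-1}$$

*with probability at least $1/2$ under some model with $R^*\le\eta$. The model has two equally likely topics and noiseless labels.*

The two bounds determine the sample complexity for finite classes. Fix $\omega$. Let $n^*$ be the number of documents needed to guarantee $R(\hat g)\le\eta^{1-\gamma}$ with probability $2/3$ whenever $\log|\mathcal H|\le N$ and $R^*\le\eta$. Apply Corollary 4 with $\log(C\log\mu)/\log\mu$ just below $\gamma$, and Theorem 6 with $\log(c\log\mu)/\log\mu$ just above $\gamma$. For $N\ge2\log(1/\eta)$ and $\eta$ small enough in terms of $\gamma$, this gives

$$n^*=\Big(\frac1\gamma\Big)^{\frac{1+o(1)}{\gamma}}\frac{N}{\log(1/\eta)},$$

where $o(1)\to0$ as $\gamma\to0$.

It is also essential that the learner may leave the class $\mathcal H$.

**Proposition 7.** *For all $n\ge V\ge1$ and $\eta\in(0,1)$, there is a class of $2^V$ rules for which every learner with output in the class has $\mathbb E\,R(\hat g)\ge V/(22n)$ under some model with $R^*\le\eta$. The model has two equally likely topics and noiseless labels.*

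This applies to empirical risk minimization over the class, with or without dropout.

## 6 Discussion

**Other generative models.** The upper bounds use one property of the Poisson distribution: without knowing the topic, we can split an example into pieces that are conditionally i.i.d. and sum to the example. Subject to the usual measurability conditions, they therefore hold for the Lévy models of [3]. These include finite Gaussian mixtures with a known common covariance, in any dimension.

**Open questions.** We have not optimized the constants, and we do not know whether an efficient procedure attains these bounds. We also do not know whether $V$ in (3) can be replaced by $V/\log(1/\eta)$ for every infinite class.

**Conclusion.** Under a finite topic model, the complexity of a class determines how many documents are needed, and the dropout rate can absorb the demand for accuracy. Nearly the whole error exponent of the best classifier can be learned from a sample in which that classifier never disagrees with the topic oracle.

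## References

[1] G. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.

[2] S. Wager, W. Fithian, S. Wang and P. Liang. Altitude training: Strong bounds for single-layer dropout. *NIPS*, 2014.

[3] S. Wager, W. Fithian and P. Liang. Data augmentation via Lévy processes. arXiv:1603.06340, 2016.

[4] D. McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.

[5] P. Mianjy and R. Arora. On convergence and generalization of dropout training. *NeurIPS*, 2020.

[6] D. Helmbold and P. Long. On the inductive bias of dropout. *JMLR*, 2015.

[7] S. Halevi and T. Rabin. Degradation and amplification of computational hardness. *TCC*, 2008.

[8] N. Geier. A tight computational indistinguishability bound for product distributions. *TCC*, 2022.

[9] C. Marcussen, A. Putterman and S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. *CCC*, 2025.

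[10] C. Dwork and P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653, 2025.

[11] M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inform. Theory*, 1989.

[12] P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

[13] C.-Y. Hsu and S. Shekhar. Classifier-based nonparametric sequential hypothesis testing. arXiv:2603.20135, 2026.

[14] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.

[15] D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.*, 1994.

[16] N. Alon, P. Frankl and L. Lovász. The chromatic number of Kneser hypergraphs. *Trans. Amer. Math. Soc.*, 1986.

[17] R. Boyer and J S. Moore. MJRTY: A fast majority vote algorithm. In *Automated Reasoning*, 1991.

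[18] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[19] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

## Appendix A: Technical Results

### A.1 Linking the Two Measures

**Proof of Theorem 1.** Call a list of segments *clean* if, for every $t$, the rule $h$ outputs $c_t$ on the sum of any $k$ distinct members of topic $t$. Conditionally on the topics, the $M=kn_0$ segments of $A$ are independent. Thus

$$\mathbb P[A\text{ is not clean}]\le\binom Mku^k\le(en_0u)^k\le\frac18.$$

Fix $t$, draw a fresh segment $z$ of topic $t$, and let $A^+$ be $A$ with $z$ appended. Counting the splices that contain $z$ gives

$$\mathbb P[A\text{ is clean but }A^+\text{ is not}]\le\binom M{k-1}u^k=\frac k{M+1}\binom{M+1}ku^k\le\frac{(2en_0u)^k}{n_0}\le\frac1{n_0}.$$

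Suppose that $A^+$ is clean. Grouping by true topic is then consistent, so consistent groupings exist. In any of them, a group labeled $1-c_t$ contains at most $k-1$ segments of topic $t$. Each consistent grouping therefore mislabels at most $K(k-1)$ segments of that topic.

Call a segment *exposed* if at least half of the consistent groupings mislabel it. By double counting, at most $2K(k-1)$ segments of topic $t$ are exposed. If $f_{h,A}(z)\ne c_t$, then $z$ is exposed.

Let $n_t$ of the $n_0$ documents have topic $t$. Given the topics, the $kn_t+1$ segments of topic $t$ in $A^+$ are exchangeable. Permuting them preserves cleanness and permutes the exposed segments accordingly. Hence

$$\mathbb P[A^+\text{ clean},\ z\text{ exposed}\mid\text{topics}]\le\min\Big\{1,\frac{2K(k-1)}{kn_t+1}\Big\}\le\frac{4K}{n_t+1}.$$

The count $n_t$ is binomial with success probability at least $\omega$, so $\mathbb E[1/(n_t+1)]\le1/(\omega n_0)$.

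Let $Z(A)$ be the sum over topics of the segment error probabilities of $f_{h,A}$. We have shown that

$$\mathbb E\big[Z(A)\,\mathbb I\{A\text{ clean}\}\big]\le\frac{T(1+4K/\omega)}{n_0}\le\frac5{\omega^3n_0}.$$

By Markov's inequality, $Z(A)>20/(\omega^3n_0)$ has probability at most $1/8+1/4$. ∎

**Proof of Proposition 2.** Let $i_1,\dots,i_b$, with $b\le k$, be the starting positions of the deleted windows, each measured in the list at the time of deletion. After the $j$-th deletion, windows starting before position $i_j-s$ are unchanged. They are not split, because the deleted window was the leftmost split one. Therefore $i_{j+1}\ge i_j-s$.

It follows that the numbers $i_j+(j-1)(s+1)$ increase strictly. They lie in $\{1,\dots,m\}$, so the number of possible deletion sequences is at most

$$\sum_{b\le k}\binom mb\le\Big(\frac{em}k\Big)^k=\big(e(s+1)\big)^k.$$

A deletion sequence determines $k$ disjoint ordered $(s+1)$-tuples of piece indices. These are the $b$ deleted windows and the $k-b$ consecutive windows that partition the remaining list. If the vote outputs $1-c_t$, then in every tuple $F$ outputs $1-c_t$ on the first $s$ or the last $s$ pieces.

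For a fixed collection of disjoint tuples, these $k$ events are independent under topic $t$. Each has probability at most $2\tilde\varepsilon_t(F)$. A union bound over deletion sequences completes the proof. ∎

### A.2 The Generalization Bound

Put $J=D\log^2\nu$, so that $J/n=\log^2\nu/\nu$. We take $\nu$ large enough that $n'\ge n/4$.

**Lemma 8.** *Let $\nu\ge C$ and $v\ge4J/(\omega n)$. Let $f$ be a fixed segment classifier with error at most $v$ on each topic. With probability at least $1-C2^{-J}$ over the second sample, some $F$ of the form (6), built on $f$, has $\max_t\tilde\varepsilon_t(F)\le246Tv$.*

**Proof.** Note that $e^{-s}\le1/\nu\le v$. For a count vector $w$, define

$$e_t(w)=\mathbb P[f(w+a)\ne c_t],$$

where $a$ is a piece of topic $t$. Under $\mathbb P_t$, let $W$ be the sum of a block of topic $t$. Adding one independent piece to $W$ gives a segment, so $\mathbb E_t\,e_t(W)\le v$.

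Fix topics $t,t'$ with $c_t=1$ and $c_{t'}=0$, and let

$$G=\{w:\ e_t(w)\le1/30\ \text{ and }\ e_{t'}(w)\le1/30\}.$$

We find a test $\phi_{tt'}$ with error at most $246v$ on both topics.

*Case 1: $\mathbb P_{t'}[W\in G]\ge v$.* Except with probability $e^{-\omega vn'}\le e^{-J}$, some document in the second sample has a first block with sum $w\in G$. On either topic, the probing test with this $w$ errs with probability at most

$$\mathbb P[\operatorname{Binom}(s,1/30)\ge s/2]\le(2/\sqrt{30})^s\le e^{-s}\le v.$$

*Case 2: $\mathbb P_{t'}[W\in G]<v$.* Use the padding test with $r$ independent pieces of topic $t$, and condition on $W=w$. By Hoeffding's inequality, if $e_t(w)\le1/90$, the test outputs 0 with probability at most $e^{-2r/90^2}=e^{-s}$. Likewise, if $e_t(w)>1/30$, it outputs 1 with probability at most $e^{-s}$.

Averaged over the padding, its error on topic $t$ is therefore at most

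$$\mathbb P_t[e_t(W)>1/90]+e^{-s}\le91v,$$

and its error on topic $t'$ is at most

$$\mathbb P_{t'}[W\in G]+\mathbb P_{t'}[e_{t'}(W)>1/30]+e^{-s}\le32v.$$

With probability at least $1/2$ over the padding, both errors are at most $246v$.

Except with probability $e^{-\omega n/32}\le2^{-J}$, the second sample has at least $\omega n/8$ documents of topic $t$. For $\nu\ge C$, these supply at least $J$ independent paddings. One of them succeeds, except with probability $2^{-J}$.

Take a union bound over the pairs, and set

$$F=\max_{t:\,c_t=1}\ \min_{t':\,c_{t'}=0}\ \phi_{tt'}.$$

Filling unused positions with constants puts $F$ in the form (6). On a given topic, $F$ errs only if one of the at most $T$ tests involving that topic errs. If only one label occurs among the $c_t$, take $F$ constant. ∎

We also use two standard facts.

- By Sauer's lemma, a class of VC dimension at most $D$ induces at most $(eQ/D)^D$ labelings of $Q\ge D$ points.
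- Consider a class of events with growth function $\Pi$. For each event, let $S$ count its occurrences in $M$ i.i.d. draws, and let $\bar S=\mathbb ES$. For $\Gamma>0$, with probability at least $1-8\Pi(2M)e^{-\Gamma}$, every event satisfies $\bar S-S\le2\sqrt{\Gamma\bar S}$ and $S-\bar S\le2\sqrt{\Gamma S}$ [19, Theorem 5.1].

The last two inequalities imply

$$|S-\bar S|\le2\sqrt{\Gamma\bar S}+4\Gamma\le\frac\omega4\bar S+\frac{8\Gamma}\omega.\tag{10}$$

**Proof of Theorem 3.** Set $u=\omega^{-1}\big((R^*)^{1/k}+J/n\big)$. We may assume $8eu\le1$, since otherwise (7) is trivial. Write $\Sigma(F)=\sum_t\tilde\varepsilon_t(F)$.

*The class $\mathcal F$ contains a good rule.* Choose $h\in\mathcal H$ with $R(h)\le R^*+\nu^{-k}$. By (5), $\max_t\varepsilon_t(h)\le u^k$. Let $n_0=\lfloor1/(8eu)\rfloor$, so that $1/(16eu)\le n_0\le\nu$.

The first sample contains at least $nu\ge J$ disjoint runs of $n_0$ documents. By Theorem 1, except with probability $2^{-J}$, one of them gives a rule $f_{h,A}$ with error at most $v=900u/\omega^3$ on each topic. Lemma 8 then provides $F^*\in\mathcal F$ with $\Sigma(F^*)\le Cu$, except with probability $C2^{-J}$.

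*The class $\mathcal F$ is small.* Condition on the first two samples, and let $\Pi$ be the growth function of $\mathcal F$. A member of $\mathcal F$ is specified by $h$ and by a template, which records the run $A$ and the choice of each test. There are at most $n^2(2+n+n^r)^{K^2}$ templates. Since $\log n\le2D\log\nu$, the logarithm of this number is at most $CJ$.

Fix a template and $2nk$ blocks. Each block requires at most $K^2r$ evaluations of $f_{h,A}$. Each evaluation reads $h$ on at most $(2e\nu)^k$ splices, and these splices do not depend on $h$. The labels of all the blocks are thus determined by the values of $h$ on a fixed set of at most

$$Q=2nkK^2r(2e\nu)^k$$

documents. If $V\le D$, the logarithm of the number of labelings is at most $D\log(eQ/D)\le CkD\log\nu$. Otherwise it is at most $\log|\mathcal H|\le kD$. In both cases,

$$\Gamma:=\log\Pi(2nk)+J\le CkJ.$$

*Dropout training finds a good rule.* In the third sample, let $M_t^+$ count the blocks of topic $t$ with label $c_t$, and let $M_t^-$ count those with the opposite label. The ratio $(M_t^+-M_t^-)/(kn')$ is an average of $n'$ independent variables in $[-1,1]$ with mean $\omega_t$. Except with probability $Te^{-n'\omega^2/8}\le T2^{-J}$, it is at least $\omega/2$ for all $t$.

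Condition on topics and labels for which this holds. Within each of these $2T$ sets, the blocks are i.i.d. Let $S_t^\pm(F)$ count those on which $F\ne c_t$; its mean is $M_t^\pm\tilde\varepsilon_t(F)$. Up to a term that does not depend on $F$, the average training loss is

$$\hat R(F)=\frac1{kn'}\sum_t\big(S_t^+(F)-S_t^-(F)\big).$$

Apply (10) to each of the $2T$ sets, and use $M_t^++M_t^-\le kn'$. Except with probability $16Te^{-J}$, every $F\in\mathcal F$ satisfies

$$\frac\omega4\Sigma(F)-\Delta\le\hat R(F)\le2\Sigma(F)+\Delta,\qquad\Delta=\frac{16T\Gamma}{\omega kn'}\le Cu.$$

Since $\hat R(\hat F_k)\le\hat R(F^*)$, we obtain $\Sigma(\hat F_k)\le Cu$, which gives (7). The total failure probability is at most $C2^{-J}$, which is below $e^{-D}$ for large $\nu$.

Finally, (8) follows from (7), Proposition 2, (5) and the inequality $(a+b)^k\le2^k(a^k+b^k)$. ∎

**Proof of Corollary 4.** Let $\xi=3\log\log\mu/\log\mu$, which is at most $1/2$ for large $\mu$. Choose

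$$k=\Big\lceil\frac{\kappa}{1-\xi}\Big\rceil,\qquad D=\frac{n\log\mu}{\mu}.$$

Since $k\ge\kappa$, condition (3) shows that $D$ is admissible in Theorem 3. We have $\nu=\mu/\log\mu$, and so

$$(\log^2\nu/\nu)^k\le\mu^{-(1-\xi)k}\le\eta.$$

Thus (8) gives $R(\hat g_k)\le2\eta(C\log\mu)^k$. Now $k\le1+\kappa+2\xi\kappa$, and $(C\log\mu)^{2\xi}\le eC$ for large $\mu$. Enlarging $C$ gives (9). ∎

**Proof of Proposition 5.** Put $\theta=\nu^{-1/3}$. The claim is trivial if $R^*>\theta$, so assume otherwise. The empty document has positive probability under every topic, and both labels occur. Hence $R$ is bounded away from zero over all classifiers.

Let $k^*=\lfloor\log R^*/\log\theta\rfloor\ge1$, so that $R^*\le\theta^{k^*}<R^*/\theta$. By (7), with probability at least $1-e^{-D}$, we have $\max_t\tilde\varepsilon_t(\hat F_{k^*})\le C_1\theta$, where $C_1$ depends only on $\omega$.

Let $E_k=\mathbb P[c_\tau\ne y]+\sum_t\omega_t\tilde\varepsilon_t(\hat F_k)$ be the error rate of $\hat F_k$ on blocks. Let $\hat E_k$ be its error rate on the $nk$ validation blocks. Given the validation topics and labels, $\hat E_k$ is within $\theta/2$ of its conditional mean, except with probability $2e^{-nk\theta^2/2}$.

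For every $k$, that mean differs from $E_k$ by at most the total variation distance between the empirical and true laws of $(\tau,y)$. This distance exceeds $\theta/2$ with probability at most $4^Te^{-n\theta^2/2}$. Since $n\theta^2=D\nu^{1/3}$, summing over $k$ shows that $|\hat E_k-E_k|\le\theta$ for all $k$ with probability at least $1-e^{-D}$.

Accept $k$ if $\hat E_k\le\inf_j\hat E_j+(C_1+2)\theta$. On the events above, $k^*$ is accepted, and every accepted $k$ has $\max_t\tilde\varepsilon_t(\hat F_k)\le(2C_1+4)\theta/\omega$. By Proposition 2, every accepted $k$ satisfies

$$R(\hat g_k)\le(C\theta\log\nu)^k=\theta^{(1-\gamma)k}.$$

As $R$ is bounded away from zero, only finitely many $k$ are accepted. Let $\hat k$ be the largest accepted value, or 1 if there is no largest. On the same events $\hat k\ge k^*$, and therefore $R(\hat g_{\hat k})\le(R^*/\theta)^{1-\gamma}$. ∎

### A.3 Lower Bounds

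**Proof of Theorem 6.** Let $L=\log(1/\eta)=\kappa\log\mu$, and set

$$q=\lceil\log\mu\rceil+1,\qquad B=\Big\lfloor\frac{nL}{2\mu\log q}\Big\rfloor,\qquad\ell=\frac{Lq}{q-1}.$$

We have $\kappa\ge1$, and for large $\mu$,

$$B\ge100\kappa,\qquad\frac L{4\mu\log q}\le\frac Bn\le\kappa,\qquad L\le\ell\le L+\kappa.$$

The vocabulary consists of $B$ bins of $q$ words each. For a set $S$ containing one word from each bin, let $h_S(x)=1$ exactly when $x$ contains a word outside $S$. These linear rules form $\mathcal H$, and $\log|\mathcal H|=B\log q\le nL/(2\mu)$.

Draw $S$ uniformly. The topics 0 and 1 are equally likely, and the label equals the topic. Under topic 1, every word has intensity $\ell/(Bq)$. Under topic 0, the words of $S$ have intensity $1/n$ and all others have intensity zero. Then $\varepsilon_0(h_S)=0$ and $\varepsilon_1(h_S)=\eta$, so $R^*\le\eta$.

Call a bin *unseen* if none of its words occurs in a training document of topic 0. Given the training labels, the bins are unseen independently, each with probability at least $1/e$. By Hoeffding's inequality, the number $U$ of unseen bins is at least $B/4$ with probability at least $0.9$. Condition on such training data and on the learned classifier $\hat g$. In the unseen bins, the words of $S$ remain independent and uniform.

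Let $j=\lfloor L/\log(\mu\log q)\rfloor\le\kappa$. Let $\mathcal E$ be the set of documents with exactly $j$ word occurrences, lying in $j$ different unseen bins. Using $\binom Uj\ge(B/(4\kappa))^j$, its probabilities under the two topics satisfy

$$P_1(\mathcal E)=e^{-\ell}\binom Uj\Big(\frac\ell B\Big)^j\ge\eta\,e^{-\kappa}\Big(\frac{\log\mu}4\Big)^j,$$

$$P_0(\mathcal E)=e^{-B/n}\binom Ujn^{-j}\ge e^{-\kappa}\Big(\frac{\log\mu}{16\mu\log q}\Big)^j\ge\eta\,e^{-\kappa}\Big(\frac{\log\mu}{16}\Big)^j.$$

Neither probability depends on $S$. Conditionally on $\mathcal E$, a document of topic 1 is uniform on $\mathcal E$. The same holds for topic 0 after averaging over $S$.

Let $a$ be the probability that $\hat g$ outputs 0 on a uniform member of $\mathcal E$. If $a\ge1/10$, then $R(\hat g)\ge P_1(\mathcal E)/20$. If $a<1/10$, Markov's inequality shows that $P_0(\hat g=1\mid\mathcal E)\ge1/2$ with probability at least $4/5$ over $S$, and then $R(\hat g)\ge P_0(\mathcal E)/4$. Thus, with overall probability at least $0.72$,

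$$R(\hat g)\ge\frac\eta{20}\,e^{-\kappa}\Big(\frac{\log\mu}{16}\Big)^j.$$

Some fixed $S$ attains at least this probability.

Finally, $j\ge\kappa-1-\kappa\log\log q/\log\mu$. For large $\mu$, this gives $(\log\mu)^j\ge e^{-\kappa}(\log\mu)^{\kappa-1}$. The theorem follows with $c=1/(320e^2)$. ∎

**Proof of Proposition 7.** Again let the label equal the topic. A marker word has intensity $\log(1/\eta)$ under topic 1 and zero under topic 0. There are also $V$ pairs of words. In each pair, a uniformly chosen *active* word has intensity $1/n$ under both topics, and the other word has intensity zero.

For a set $S$ with one word from each pair, let $h_S$ output the indicator that the marker is present, reversed if the document contains a word of $S$. Taking $S$ to be the inactive words gives $R^*\le\eta$. If $S$ contains $N$ active words, then

$$R(h_S)\ge\tfrac12\big(1-e^{-N/n}\big)\ge\frac N{4n}.$$

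Each pair is absent from the training set with probability $1/e$. In that case, the learner selects its active word with probability $1/2$. Hence $\mathbb EN\ge V/(2e)$, and $\mathbb E\,R(\hat g)\ge V/(8en)\ge V/(22n)$. Some fixed choice of active words attains this bound. ∎
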